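# A direct proof of the maximum principle for sparse optimal control with intermediate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the maximum principle of Kumar, Srikant, Chatterjee and Nagahara for $L_0$-optimal control with constraints at finitely many free times. The controls are measurable with values in a compact set, the dynamics are continuous and $C^1$ in the state, the constraints are $C^1$, and the point cost is differentiable at the optimum. The proof uses no transformation of time and no earlier maximum principle. One adjoint equation contains the time derivative of the dynamics. For that equation alone, we assume that the dynamics are locally Lipschitz in time and that this derivative exists almost everywhere along the optimal process.

## §1. Introduction

This article concerns necessary conditions for a control problem with two nonstandard features. Its cost charges for the length of time during which the control is nonzero, so the integrand is discontinuous in the control. Its constraints involve the state at several instants $t_0<\dots<t_\nu$, which are themselves to be optimized. Costs of this kind arise in maximum hands-off control [NQN16, CNQR16], and such constraints describe waypoints or interim budgets on the use of an actuator.

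Kumar, Srikant, Chatterjee and Nagahara obtained a Pontryagin maximum principle (PMP) for this problem in [KSCN20, Theorem 2.6]. Following Dmitruk and Kaganovich [DK11], they rescale each interval $[t_{k-1},t_k]$ to $[0,1]$ and stack $\nu$ copies of the system. They then show that local minimizers correspond, apply Clarke's nonsmooth PMP [Cla13, Theorem 22.26], remove the multipliers of the matching conditions, and transform back.

For $C^1$ data, one can exchange Clarke's theorem for the classical PMP by treating the pair $(u,\mathbf 1_{\{u\ne0\}})$ as the control. This still requires both the reduction of [DK11] and a proof of the classical PMP with endpoint constraints and measurable controls. Simple proofs of the classical PMP, under various hypotheses, appear in [DO14, Kor14, Mag15, Iof20]. Measurability is an obstacle for those based on packets of needle variations. The proof in [DO14] is given for piecewise continuous controls, and Remark 4 there discusses what the general case calls for, such as a fixed point theorem or a degenerate change of time; for the latter see [Dmi23].

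Our contribution is one argument that replaces both the reduction and the PMP to which it leads. It has three steps.

1. Ekeland's principle gives multipliers for which the Lagrangian is almost stationary at the optimum.
2. An integration by parts replaces the Lagrangian by an explicit functional in which the perturbed state does not occur.
3. Varying the initial state, the control and the instants $t_k$ in that functional gives the necessary conditions.

The multipliers are fixed before any variation is made, and the adjoint equation is solved only along the optimal process. We therefore need no packets of needles, differentiability of flows, separation or fixed point theorem, or nonsmooth calculus. Beyond basic real analysis, we use only existence and uniqueness for Lipschitz differential equations and Gronwall's inequality. Since time never becomes a state, all the conditions except the one containing $\partial f/\partial t$ hold for dynamics $f$ that are merely continuous in time.

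The ingredients have a long history. The variational principle and the metric on controls are Ekeland's [Eke74], and their use with a penalty for the constraints goes back to Clarke [Cla76a, Cla76b]. Lemma 3.1 is a variant of known multiplier rules on metric spaces, the closest being that of McAsey and Mou [MM08]. Increment formulas go back to Rozonoer [Roz59], and the differentiation of the maximized Hamiltonian to [PBGM62]. Clarke and Vinter [CV89] treated free junction times for data that are nonsmooth in time. Proofs by Ekeland's principle commonly differentiate trajectories at each approximate minimizer and then pass to the limit in the linearized equations; see [Bou16] for a detailed account. Here the single estimate in Lemma 3.2 does both jobs and also covers the free instants.

We state the theorem in §2 and prove it in §3.

## §2. Problem Formulation

Let $\mathbb U\subset\mathbb R^r$ be compact and $\mathbb Q\subset\mathbb R\times\mathbb R^d\times\mathbb R^r$ be open. Let $f:\mathbb Q\to\mathbb R^d$, $(t,\bar x,u)\mapsto f(t,\bar x,u)$, be continuous together with its partial derivative $f_{\bar x}$. Put $\chi(u)=1$ for $u\neq0$ and $\chi(0)=0$. We adjoin to the plant state $\bar x$ a scalar $x^\circ$ that records how long the control has been active. Thus $x=(x^\circ,\bar x)$ obeys

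$$
\dot x(t)=F(t,x(t),u(t)),\qquad F(t,x,u):=\bigl(\chi(u),f(t,\bar x,u)\bigr).\tag{2.1}
$$

For free instants $t_0<\dots<t_\nu$, the vector of intermediate points is

$$
\gamma=\bigl((t_0,x(t_0)),\dots,(t_\nu,x(t_\nu))\bigr).
$$

We are given real functions $\ell,h_1,\dots,h_q,g_1,\dots,g_m$ of the variables $(t_k,\bar x(t_k))_{k=0}^\nu$ on an open set, with the $h_j$ and $g_i$ of class $C^1$. We regard them as functions of $\gamma$. Sparsity bounds $\bar\mu_k\le\int_{t_0}^{t_k}\chi(u(t))\,dt\le\hat\mu_k$ are encoded by the further constraint functions

$$
h_{q+1}(\gamma)=x^\circ(t_0),\qquad g_{m+k}(\gamma)=\bigl(x^\circ(t_k)-\bar\mu_k\bigr)\bigl(x^\circ(t_k)-\hat\mu_k\bigr),\quad k=1,\dots,\nu.
$$

Given a weight $\lambda>0$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\mathbb J=\lambda\int_{t_0}^{t_\nu}\chi(u(t))\,dt+\ell(\gamma)\\
\text{subject to}\quad&\text{(2.1) and }u(t)\in\mathbb U\text{ for a.e. }t\in[t_0,t_\nu],\\
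&h(\gamma)=0\in\mathbb R^{q+1},\qquad g(\gamma)\le0\in\mathbb R^{m+\nu}.
\end{aligned}\tag{OCP}
$$

**Definition 2.1** (Admissible process). A triple $(x,u,\gamma)$ is *admissible* if $x$ is absolutely continuous, $u$ is measurable, and the constraints of (OCP) hold.

**Definition 2.2** (Local minimizer). An admissible process $(x^*,u^*,\gamma^*)$ is a *local minimizer* if, for some $\epsilon_0>0$, it minimizes $\mathbb J$ among the admissible processes with $|t_k-t_k^*|\le\epsilon_0$ for all $k$ and $|x-x^*|\le\epsilon_0$ on the common interval of definition.

The necessary conditions evaluate $f$ at every control value and contain derivatives of $\ell$ and of $f$ in $t$. The following assumptions make this meaningful.

**(A1)** $(t,\bar x^*(t),v)\in\mathbb Q$ for all $t\in[t_0^*,t_\nu^*]$ and $v\in\mathbb U$, and $\ell$ is differentiable at $\gamma^*$.

**(A2)** Locally on $\mathbb Q$, the map $f$ is Lipschitz in $t$ with a constant independent of $(\bar x,u)$. Moreover, $f_t(t,\bar x^*(t),u^*(t))$ exists for a.e. $t$.

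**Theorem 2.3.** *Let $(x^*,u^*,\gamma^*)$ be a local minimizer of (OCP) satisfying (A1). Then there exist $\eta\in\{0,1\}$, $\alpha\in\mathbb R^{q+1}$, $\beta\in\mathbb R^{m+\nu}$ and a piecewise continuous map*

$$
p=(p^\circ,\bar p,p'):[t_0^*,t_\nu^*]\to\mathbb R\times\mathbb R^d\times\mathbb R
$$

*such that, with*

$$
H^\eta(p,t,x,u):=(p^\circ-\eta\lambda)\chi(u)+\langle\bar p,f(t,\bar x,u)\rangle+p',\qquad L:=\eta\ell+\langle\alpha,h\rangle+\langle\beta,g\rangle,
$$

*the following hold.*

**(2.3-a)** *Nontriviality:* $(\eta,\alpha,\beta)\ne0$.

**(2.3-b)** *Nonnegativity:* $\beta\ge0$.

**(2.3-c)** *Complementary slackness:* $\langle\beta,g(\gamma^*)\rangle=0$.

**(2.3-d)** *Adjoint equations: on each interval $(t_{k-1}^*,t_k^*)$ the maps $p^\circ$ and $\bar p$ are Lipschitz, and a.e.*

$$
\frac{dp^\circ}{dt}=0,\qquad\frac{d\bar p}{dt}=-f_{\bar x}(t,\bar x^*(t),u^*(t))^\top\bar p(t).
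$$

*If (A2) holds, then $p'$ is also Lipschitz on these intervals, and a.e.*

$$
\frac{dp'}{dt}=-\langle\bar p(t),f_t(t,\bar x^*(t),u^*(t))\rangle.
$$

**(2.3-e)** *Transversality: with $\nabla_kL:=(L_{x^\circ(t_k)},L_{\bar x(t_k)},L_{t_k})(\gamma^*)$,*

$$
p(t_0^*)=\nabla_0L,\qquad p(t_\nu^*)=-\nabla_\nu L,\qquad p(t_k^*+)-p(t_k^*-)=\nabla_kL\quad(0<k<\nu).
$$

*Here $L_{x^\circ(t_0)}=\alpha_{q+1}$, and $L_{x^\circ(t_k)}=\beta_{m+k}\bigl(2x^{\circ*}(t_k^*)-\bar\mu_k-\hat\mu_k\bigr)$ for $k\ge1$.*

**(2.3-f)** *Hamiltonian maximum:* $u^*(t)\in\operatorname{argmax}_{v\in\mathbb U}H^\eta(p(t),t,x^*(t),v)$ *for a.e. $t$.*

**(2.3-g)** *Hamiltonian constancy:* $H^\eta(p(t),t,x^*(t),u^*(t))=0$ *for a.e. $t$.*

**(2.3-h)** *Intermediate points: the function in (2.3-g) has equal left and right limits at $t_1^*,\dots,t_{\nu-1}^*$. As $u^*$ is defined only a.e., these are essential limits.*

**Remark 2.4.** These are all the conclusions of [KSCN20, Theorem 2.6]. The regularity needed to write them down is left implicit there. The proof there uses $\nabla\ell(\gamma^*)$ and makes $t$ a state, which requires $f$ to be as regular in $t$ as in $\bar x$; in that case (A2) holds. Condition (2.3-a) implies the condition $(\eta,p(t),\alpha,\beta)\neq0$ stated there, and our $\alpha_{q+1}$ is called $\alpha_0$ there. The jump of $p^\circ$ is printed in that theorem with $\beta_{m+\nu}$, a misprint for the $\beta_{m+k}$ derived in its proof.

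## §3. Proof of the main result

We place the processes in a complete metric space in §3.1. The three steps listed in the introduction then occupy §§3.2–3.4. The letter $C$ denotes constants that do not depend on the processes being compared.

### §3.1. The space of processes

By (A1) and compactness, the graph of $\bar x^*$ has a compact neighborhood $N$ with $N\times\mathbb U\subset\mathbb Q$. Multiply $f$ by a smooth function of $(t,\bar x)$ that is supported in the interior of $N$ and equals $1$ near the graph, and extend by zero. Then $F$ and $F_x$ are bounded on $\mathbb R\times\mathbb R^{d+1}\times\mathbb U$, and they are uniformly continuous in $(t,x)$, uniformly in $u$. Under (A2), $F$ is also uniformly Lipschitz in $t$.

Next choose a $C^1$ function $\hat\ell$ with $\hat\ell\ge\ell$ near $\gamma^*$ and with the same value and gradient as $\ell$ at $\gamma^*$. If $\ell$ is $C^1$, take $\hat\ell=\ell$. Otherwise, bound the first-order Taylor remainder of $\ell$ by $s\,\omega(s)$, where $s=|\gamma-\gamma^*|$ and $\omega$ is continuous and nondecreasing with $\omega(0)=0$, and replace the remainder by $\int_0^{2s}\omega$. Put

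$$
J(\gamma):=\lambda\bigl(x^\circ(t_\nu)-x^\circ(t_0)\bigr)+\hat\ell(\gamma).
$$

Fix $I=[T_0,T_1]$ with $T_0<t_0^*$ and $T_1>t_\nu^*$. Consider tuples $w=(a,u,t_0,\dots,t_\nu)$, where $a\in\mathbb R^{d+1}$, $t_k\in I$, and $u:I\to\mathbb U$ is measurable and taken modulo null sets. Let $x_w$ solve (2.1) on $I$ with $x_w(T_0)=a$, and put $\gamma_w=(t_k,x_w(t_k))_{k=0}^\nu$. Extend $u^*$ to $I$ by a constant in $\mathbb U$, and extend $x^*$ by (2.1). The minimizer then becomes such a tuple, denoted by $w^*$.

Define the metric

$$
\rho(w,\tilde w):=|a-\tilde a|+\operatorname{Leb}\{u\ne\tilde u\}+\sum_{k=0}^\nu|t_k-\tilde t_k|.
$$

It is complete. Indeed, a Cauchy sequence of controls has a subsequence with $\sum_j\operatorname{Leb}\{u_j\ne u_{j+1}\}<\infty$. This subsequence is eventually constant at a.e. $t$, and converges in the metric to its pointwise limit.

Since $F$ and $F_x$ are bounded, the difference $\delta=x_{\tilde w}-x_w$ satisfies $|\delta(t)|\le C\rho(w,\tilde w)+C\int_{T_0}^t|\delta|$. Gronwall's inequality and the bound on $F$ give

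$$
\sup_I|x_{\tilde w}-x_w|+|\gamma_{\tilde w}-\gamma_w|\le C\rho(w,\tilde w).\tag{3.1}
$$

Let $W$ be a closed ball about $w^*$. If its radius is small, (3.1) shows that

$$
G(w):=\bigl(J(\gamma_w)-J(\gamma^*),\,h(\gamma_w),\,g(\gamma_w)\bigr)
$$

is Lipschitz on $W$. For a small radius and $w\in W$, we also have $t_0<\dots<t_\nu$ and $\hat\ell(\gamma_w)\ge\ell(\gamma_w)$. Moreover, the restriction of $x_w$ to $[t_0,t_\nu]$ stays where $f$ was not altered and meets the closeness requirements of Definition 2.2. Hence

$$
w\in W,\quad h(\gamma_w)=0,\quad g(\gamma_w)\le0\quad\Longrightarrow\quad J(\gamma_w)\ge J(\gamma^*).\tag{3.2}
$$

### §3.2. The multipliers

We recall Ekeland's principle [Eke74] with its usual proof.

**Ekeland's principle.** *If $\Phi:W\to[0,\infty)$ is continuous and $\kappa>0$, there is $w\in W$ with $\kappa\rho(w,w^*)\le\Phi(w^*)$ such that $\Phi(\tilde w)\ge\Phi(w)-\kappa\rho(\tilde w,w)$ for all $\tilde w\in W$.*

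*Proof.* The set $S(z)=\{\tilde z\in W:\Phi(\tilde z)+\kappa\rho(\tilde z,z)\le\Phi(z)\}$ is closed and contains $z$, and $\tilde z\in S(z)$ implies $S(\tilde z)\subset S(z)$. Starting from $z_0=w^*$, choose $z_{j+1}\in S(z_j)$ with $\Phi(z_{j+1})\le\inf_{S(z_j)}\Phi+2^{-j}$. Then $S(z_{j+1})$ lies within $2^{-j}/\kappa$ of $z_{j+1}$. By completeness these nested sets meet in a single point $w$. Thus $w\in S(w^*)$ and $S(w)=\{w\}$. ∎

Call a function $K:W\to\mathbb R$ *almost stationary* if for every $\varepsilon>0$ there is an interior point $w$ of $W$ such that

$$
\rho(w,w^*)\le\varepsilon,\qquad K(\tilde w)-K(w)\ge-\varepsilon\rho(\tilde w,w)\quad\text{for all }\tilde w\text{ sufficiently near }w.\tag{3.3}
$$

This property is preserved when $K$ is multiplied by a positive constant.

**Lemma 3.1.** *There is $\xi=(\eta,\alpha,\beta)$, with $\eta\in\{0,1\}$ and satisfying (2.3-a)–(2.3-c), such that $\langle\xi,G\rangle$ is almost stationary.*

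*Proof.* For $y=(y_0,y_h,y_g)\in\mathbb R\times\mathbb R^{q+1}\times\mathbb R^{m+\nu}$, obtain $y^+$ by replacing the negative entries of $y_0$ and $y_g$ by zero. The function $|y^+|^2$ is $C^1$ with gradient $2y^+$. So $|y^+|$ is differentiable wherever it is positive, with gradient $y^+/|y^+|$.

Let $e=(1,0,0)$ and

$$
\Phi_n(w):=\bigl|(G(w)+n^{-2}e)^+\bigr|.
$$

Then $\Phi_n(w^*)=n^{-2}$, and $\Phi_n>0$ on $W$ by (3.2). Ekeland's principle with $\kappa=1/n$ gives $w_n$ with

$$
\rho(w_n,w^*)\le\tfrac1n,\qquad\Phi_n(\tilde w)-\Phi_n(w_n)\ge-\tfrac1n\rho(\tilde w,w_n)\quad(\tilde w\in W).
$$

Let $\xi_n$ be the gradient of $|y^+|$ at $G(w_n)+n^{-2}e$, and let $\xi=(\eta,\alpha,\beta)$ be a cluster point of these unit vectors. Then $|\xi|=1$, $\eta\ge0$ and $\beta\ge0$. If $g_i(\gamma^*)<0$, the corresponding entry of $\xi_n$ vanishes for large $n$, so $\beta_i=0$.

Since $G$ is Lipschitz, for fixed $n$ and $\tilde w\to w_n$ we have

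$$
\Phi_n(\tilde w)-\Phi_n(w_n)=\langle\xi_n,G(\tilde w)-G(w_n)\rangle+o(\rho(\tilde w,w_n)).
$$

Therefore, for $\tilde w$ sufficiently near $w_n$,

$$
\langle\xi,G(\tilde w)-G(w_n)\rangle\ge-\bigl(\tfrac2n+C|\xi-\xi_n|\bigr)\rho(\tilde w,w_n).
$$

The coefficient tends to zero along a subsequence, which gives (3.3). If $\eta>0$, divide $\xi$ by $\eta$. ∎

### §3.3. The increment of the Lagrangian

Fix these multipliers and put $\mathcal L=\eta J+\langle\alpha,h\rangle+\langle\beta,g\rangle$. By Lemma 3.1, the function $w\mapsto\mathcal L(\gamma_w)$ is almost stationary. Write

$$
b_k=\mathcal L_{x(t_k)}(\gamma^*),\quad c_k=\mathcal L_{t_k}(\gamma^*),\quad F^*(t,v)=F(t,x^*(t),v),\quad A(t)=F_x(t,x^*(t),u^*(t)).
$$

Let $\psi_k$ solve $\dot\psi_k=-A^\top\psi_k$ on $I$ with $\psi_k(t_k^*)=b_k$, and set

$$
P_w(t):=-\sum_{k:\,t<t_k}\psi_k(t),\qquad P:=P_{w^*}.
$$

By construction, $P$ vanishes after $t_\nu^*$, solves $\dot P=-A^\top P$ away from the instants $t_k^*$, and satisfies

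$$
P(t_k^*+)-P(t_k^*-)=b_k,\qquad k=0,\dots,\nu.\tag{3.4}
$$

The functional that replaces the Lagrangian is

$$
\begin{aligned}
\Lambda(w)&:=\sum_{k=0}^\nu\Bigl(c_kt_k+\langle\psi_k(T_0),a\rangle+\int_{T_0}^{t_k}\langle\psi_k(t),F^*(t,u(t))\rangle\,dt\Bigr)\\
&\phantom{:}=\sum_{k=0}^\nu c_kt_k-\langle P(T_0),a\rangle-\int_I\langle P_w(t),F^*(t,u(t))\rangle\,dt.
\end{aligned}\tag{3.5}
$$

**Lemma 3.2.** *As $w$ and $\tilde w$ both tend to $w^*$,*

$$
\mathcal L(\gamma_{\tilde w})-\mathcal L(\gamma_w)=\Lambda(\tilde w)-\Lambda(w)+o(\rho(w,\tilde w)).
$$

*Consequently, $\Lambda$ is almost stationary.*

*Proof.* Write $\rho=\rho(w,\tilde w)$ and $\delta=x_{\tilde w}-x_w$. By (3.1), $\delta=O(\rho)$ and $x_w,x_{\tilde w}\to x^*$, uniformly on $I$. Define $R$ by

$$
\dot\delta-A\delta=F^*(t,\tilde u)-F^*(t,u)+R.
$$

We claim that $\int_I|R|=o(\rho)$. On the set $\{u\ne\tilde u\}$, whose measure is at most $\rho$, we have $R=o(1)$ uniformly. On its complement,

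$$
R=\int_0^1\bigl(F_x(t,x_w+\theta\delta,u)-A\bigr)\delta\,d\theta.
$$

This is uniformly $o(\rho)$ where $u=u^*$, and it is $O(\rho)$ on the remaining set, whose measure is $o(1)$. The claim follows.

Integrating $\frac{d}{dt}\langle\psi_k,\delta\rangle=\langle\psi_k,\dot\delta-A\delta\rangle$ now gives

$$
\langle\psi_k(t_k),\delta(t_k)\rangle=\langle\psi_k(T_0),\tilde a-a\rangle+\int_{T_0}^{t_k}\langle\psi_k,F^*(t,\tilde u)-F^*(t,u)\rangle\,dt+o(\rho).\tag{3.6}
$$

Next, (2.1) and $|\tilde t_k-t_k|\le\rho$ give

$$
x_{\tilde w}(\tilde t_k)-x_w(t_k)=\delta(t_k)+\int_{t_k}^{\tilde t_k}F^*(t,\tilde u)\,dt+o(\rho).
$$

Between $t_k$ and $\tilde t_k$ we have $\psi_k=b_k+o(1)$ uniformly, so

$$
\langle b_k,x_{\tilde w}(\tilde t_k)-x_w(t_k)\rangle=\langle\psi_k(t_k),\delta(t_k)\rangle+\int_{t_k}^{\tilde t_k}\langle\psi_k,F^*(t,\tilde u)\rangle\,dt+o(\rho).
$$

Substitute (3.6), add $c_k(\tilde t_k-t_k)$ to both sides, and sum over $k$. The right side becomes $\Lambda(\tilde w)-\Lambda(w)+o(\rho)$. The left side becomes $\langle\nabla\mathcal L(\gamma^*),\gamma_{\tilde w}-\gamma_w\rangle$. Since $\mathcal L$ is $C^1$, by (3.1) this equals $\mathcal L(\gamma_{\tilde w})-\mathcal L(\gamma_w)+o(\rho)$. ∎

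### §3.4. The necessary conditions

Put

$$
\mathcal H(t,v):=\langle P(t),F^*(t,v)\rangle,\qquad M(t):=\sup_{v\in\mathbb U}\mathcal H(t,v).
$$

The map $F^*$ is bounded, and it is continuous in $t$ uniformly in $v$. Hence $M$ is continuous away from the $t_k^*$, with one-sided limits $M(t_k^*\pm)=\sup_v\mathcal H(t_k^*\pm,v)$.

For small $\varepsilon>0$, let $w$ satisfy (3.3) with $K=\Lambda$. We vary its components, using the second line of (3.5).

**The initial state.** Changing only $a$ gives $|P(T_0)|\le\varepsilon$. As $\varepsilon$ is arbitrary, $P(T_0)=0$. Since $P$ solves a linear equation, it vanishes on $[T_0,t_0^*)$. Thus

$$
P=0\quad\text{and}\quad M=0\qquad\text{outside }[t_0^*,t_\nu^*].\tag{3.7}
$$

**The control.** Fix $v\in\mathbb U$. Then

$$
\langle P_w(t),F^*(t,v)-F^*(t,u(t))\rangle\le\varepsilon\quad\text{for a.e. }t.
$$

Otherwise, switching $u$ to $v$ on a set of small positive measure where this fails would contradict (3.3). Outside a set of measure at most $\rho(w,w^*)\le\varepsilon$, we have both $u=u^*$ and $P_w=P$. Therefore

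$$
\operatorname{Leb}\{t:\mathcal H(t,v)>\mathcal H(t,u^*(t))+\varepsilon\}\le\varepsilon.
$$

Letting $\varepsilon\downarrow0$ gives $\mathcal H(t,v)\le\mathcal H(t,u^*(t))$ a.e. Apply this to all $v$ in a countable dense subset of $\mathbb U$, chosen to contain $0$ if $0\in\mathbb U$. Since $\mathcal H(t,\cdot)$ is continuous at every nonzero point of $\mathbb U$, we obtain

$$
\mathcal H(t,u^*(t))=M(t)\quad\text{for a.e. }t.\tag{3.8}
$$

**The instants.** Fix $k$, a value $v\in\mathbb U$ and a sign $\pm$. Obtain $\tilde w$ from $w$ by moving $t_k$ to $t_k\pm s$ and using the control $v$ between these two instants. Then $\rho(\tilde w,w)\le2s$, and we take $s\in(0,\varepsilon]$ small enough for (3.3) to apply.

The integrand in the second line of (3.5) changes only between $t_k$ and $t_k\pm s$. There, uniformly as $\varepsilon\to0$,

$$
P_w=P(t_k^*\pm)+o(1),\qquad P_{\tilde w}=P(t_k^*\mp)+o(1).
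$$

So the old integrand is at most $M(t_k^*\pm)+o(1)$, and the new one equals $\mathcal H(t_k^*\mp,v)+o(1)$. Consequently,

$$
-2\varepsilon\le\frac{\Lambda(\tilde w)-\Lambda(w)}{s}\le\pm c_k+M(t_k^*\pm)-\mathcal H(t_k^*\mp,v)+o(1).
$$

Letting $\varepsilon\to0$ and then taking the supremum over $v$ gives $M(t_k^*\mp)\le\pm c_k+M(t_k^*\pm)$. The two signs together yield

$$
M(t_k^*+)-M(t_k^*-)=-c_k,\qquad k=0,\dots,\nu.\tag{3.9}
$$

**The costate.** Write $P=(P^\circ,\bar P)$ and define

$$
p:=(P^\circ+\eta\lambda,\ \bar P,\ -M)\quad\text{on }[t_0^*,t_\nu^*],
$$

using limits from inside the interval at its two ends. Conditions (2.3-a)–(2.3-c) were proved in Lemma 3.1. We have

$$
H^\eta(p(t),t,x^*(t),v)=\mathcal H(t,v)-M(t)\qquad(t_0^*<t<t_\nu^*),
$$

so (3.8) gives (2.3-f) and (2.3-g), and (2.3-g) implies (2.3-h).

At $\gamma^*$, the function $\mathcal L$ has the same gradient as $L+\eta\lambda\bigl(x^\circ(t_\nu)-x^\circ(t_0)\bigr)$. The shift by $\eta\lambda$ in $p^\circ$ cancels the contribution of the last term at both ends. Hence (3.4), (3.7) and (3.9) give (2.3-e). Since $A=\operatorname{diag}(0,f_{\bar x})$, the equation $\dot P=-A^\top P$ gives the first part of (2.3-d).

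Finally, assume (A2). On each interval $(t_{k-1}^*,t_k^*)$ the functions $\mathcal H(\cdot,v)$ have a common Lipschitz constant, so $M$ is Lipschitz there. For a.e. $t$, the function $M$ is differentiable at $t$, the differential equations for $x^*$ and $P$ hold at $t$, equality (3.8) holds, and $f_t(t,\bar x^*(t),u^*(t))$ exists. Fix such a $t$.

Because $F_x$ is continuous, $F(\cdot,\cdot,u^*(t))$ is differentiable at $(t,x^*(t))$. The function $s\mapsto M(s)-\mathcal H(s,u^*(t))$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. With $F$ and $F_t$ evaluated at $(t,x^*(t),u^*(t))$, this reads

$$
\dot M(t)=\langle-A^\top P,F\rangle+\langle P,F_t+AF\rangle=\langle\bar p(t),f_t(t,\bar x^*(t),u^*(t))\rangle.
$$

As $p'=-M$, this is the remaining equation of (2.3-d), and Theorem 2.3 is proved. ∎
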